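# Limits of the determinantal and Kardar-Parisi-Zhang descriptions of harmonically trapped fermions at finite temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\gg1$ free fermions in a one-dimensional harmonic trap, in the canonical ensemble at $\beta\hbar\omega=bN^{-1/3}$ with $b$ fixed. Near the edge they converge to a determinantal process, whose kernel also appears in the droplet solution of the Kardar-Parisi-Zhang (KPZ) equation. We determine how accurate this description can be in total variation. On a fixed interval of the edge region, the distance to the nearest determinantal process with a trace-class kernel, Hermitian or not, is of exact order $N^{-1/3}$. On the whole line this distance stays bounded away from zero. On a half-line holding about $k$ points of the limiting process, the distance to that process is of exact order $\min\{1,(k/N)^{1/3}+k^{3/2}N^{-2/3}\}$. The KPZ kernel therefore describes such a window if and only if $k=o(N^{4/9})$, and we compute the crossover at this scale.

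---

The positions of $N$ spinless fermions in the ground state of a harmonic trap are distributed as the eigenvalues of the Gaussian Unitary Ensemble. They form a determinantal process for every $N$, and the law of the rightmost one approaches the Tracy-Widom law at the rate $N^{-2/3}$ [1]. At positive temperature and fixed $N$ one obtains instead the Moshe-Neuberger-Shapiro ensemble [2], and the determinantal structure is lost.

Dean, Le Doussal, Majumdar and Schehr [3] found that this structure returns at large $N$. Set $\hbar=m=\omega=1$ and $\beta=bN^{-1/3}$, and use the edge coordinate $y=\sqrt2N^{1/6}(x-\sqrt{2N})$. The law $\mathbb P_N$ of the points $y_i$ then converges locally to the determinantal process $\mathbb P_\infty$ with kernel

$$K_b(y,y')=\int_{-\infty}^{\infty}\frac{{\rm Ai}(y+u)\,{\rm Ai}(y'+u)}{1+e^{-bu}}\,du. \tag{1}$$

They also noticed that (1) is the kernel of the droplet solution of the KPZ equation [4] at the reduced time $t=b^3$. The convergence had been proved by Johansson for the grand canonical ensemble [5]. Liechty and Wang later proved it for the rightmost particle of the canonical ensemble [6].

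These limit theorems give no rate and concern fixed windows. Corrections to the equivalence of ensembles have been computed for classical fluids [7], for global observables of trapped fermions [8], and for inclusion probabilities of fixed-size determinantal processes [9]. All of these compare the canonical ensemble with one particular kernel, so they leave room for a better one. Lower bounds against a whole class of kernels have been obtained on finite sets, from positive correlations or violations of log-submodularity [10], but the fermions considered here repel.

Here we ask whether any kernel describes the gas better than (1), and how many fermions (1) describes at once.

*Summary of results.* Fix $b>0$ and let $N$ be large. Let $d_A(\mathbb P,\mathbb Q)$ be the supremum of $|\mathbb P(\mathcal E)-\mathbb Q(\mathcal E)|$ over events determined by the particles in $A$. Define

$$\Delta_N(A)=\inf_{\mathbb Q}d_A(\mathbb P_N,\mathbb Q), \tag{2}$$

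where $\mathbb Q$ ranges over all determinantal processes with a trace-class kernel on $L^2(A)$. The kernel may depend on $N$ and need not be real or Hermitian. The symbol $\asymp$ denotes upper and lower bounds with positive constants that depend only on $b$, and on the interval $J$ where it appears.

**Theorem 1.** For every fixed bounded interval $J$ of positive length,

$$\Delta_N(J)\asymp N^{-1/3},\qquad\text{while}\qquad \liminf_{N\to\infty}\Delta_N(\mathbb R)>0. \tag{3}$$

In particular, no adjustment of the chemical potential, temperature, centering, scale or trap in a grand canonical model improves the rate $N^{-1/3}$.

**Theorem 2.** Let $A=(-L,\infty)$ and $k=\frac{2}{3\pi}L^{3/2}$, the asymptotic mean number of points of $\mathbb P_\infty$ in $A$. Uniformly in $L\ge1$,

$$d_A(\mathbb P_N,\mathbb P_\infty)\asymp\min\Big\{1,\ \Big(\frac kN\Big)^{1/3}+\frac{k^{3/2}}{N^{2/3}}\Big\}. \tag{4}$$

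If $k/N^{4/9}\to\kappa\in(0,\infty)$, then

$$d_A(\mathbb P_N,\mathbb P_\infty)\to{\rm erf}\Big(\frac{\pi\sqrt{3b}}{32}\,\kappa^{3/2}\Big). \tag{5}$$

The error $N^{-1/3}$ is already visible in the rightmost fermion. Let $F(s)=\det(1-K_b)_{L^2(s,\infty)}$ be the KPZ generating function. We prove that, uniformly for $s$ bounded below,

$$\mathbb P_N(y_{\max}\le s)=F(s)-\frac{F''(s)}{2bN^{1/3}}+O(N^{-2/3}). \tag{6}$$

We now outline the mechanisms. The proofs are in the Supplementary Material.

*Two sources of error.* In edge units the one-particle Hamiltonian $H$ satisfies $\beta(H-N)=bh_{\delta_N}$, where

$$h_\delta=-\partial_y^2+y+\delta y^2,\qquad \delta_N=\tfrac14N^{-2/3}. \tag{7}$$

The kernel (1) is the Fermi factor of $h_0$. To reach it, one releases the particle number and then discards the curvature $\delta y^2$.

The grand canonical particle number has variance about $N^{1/3}/b$, and the window carries a part of order $\sqrt L$. Their ratio is the first term of (4). The curvature acts on the window like a Boltzmann weight $\exp(-b\delta_N\sum y_i^2)$. The sum fluctuates on the scale $L^{9/4}$, which gives the second term. These fluctuations are Gaussian and lead to (5).

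*Why no kernel does better.* A real symmetric kernel can absorb some corrections of order $N^{-1/3}$ by acquiring complex phases of order $N^{-1/6}$, so linear perturbation theory cannot prove Theorem 1. However, the densities of at most three particles determine the square of the total phase around each triangle. For any kernel, the phases of the four faces of a tetrahedron add up to zero. We show that the canonical correction violates this relation for almost every tetrahedron.

On the whole line we freeze all but two particles. For a determinantal process with an almost fixed particle number, the density of the remaining pair is close to a kernel of rank at most four. For the thermal gas it is not.

We have thus found the optimal accuracy of determinantal descriptions at the edge, and the exact range of validity of the KPZ kernel, for the harmonic trap at fixed $b$. Two questions remain. For growing windows we prove $\Delta_N(A)\le C(k/N)^{1/3}$ but have no matching lower bound against all kernels. We also do not know whether $\Delta_N(\mathbb R)$ tends to one.

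---

# Supplementary Material

Throughout, $A=(-L,\infty)$ with $L\ge1$, and $\Pi$ is multiplication by $1_A$. The symbol $\Phi$ denotes a function of the particles in $A$ with $|\Phi|\le1$. For a kernel $M$ and a finite set $Y$ we write $M_Y=(M(y,y'))_{y,y'\in Y}$. The norm of a measure is its total variation norm, and $\|\cdot\|_1$ is the trace norm.

## I. Kernel estimates

Let $f_z(E)=(1+e^{bE-z})^{-1}$ and $V(y)=y+\delta y^2$. For real $|z|\le1$ and small $\delta\ge0$, let $\mathbb P_{\delta,z}$ be the determinantal process with kernel $K=f_z(h_\delta)$, and put $D=K(1-K)$. Then $\mathbb P_{0,0}=\mathbb P_\infty$, and $\mathbb P_{0,z}$ is its translate by $z/b$.

For $\delta>0$, the process $\mathbb P_{\delta,z}$ gives a configuration $Y$ a weight proportional to $\det(e^z\mathcal L)_Y$, where $\mathcal L=e^{-bh_\delta}$. The law $\mathbb P_N$ is $\mathbb P_{\delta_N,0}$ conditioned on the particle number $\mathcal N$ being $N$ [5].

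With $w=\sqrt\delta$, Mehler's formula reads

$$\mathcal L(y,y')=\sqrt{\frac a\pi}\;e^{(b-\theta)/4\delta}\,e^{-a(y-y')^2-\theta(V(y)+V(y'))/2},\qquad a=\frac{w}{2\sinh 2bw},\quad\theta=\frac{\tanh bw}{w}. \tag{S1}$$

The coefficients $a$, $\theta$ and $(b-\theta)/4\delta$ are analytic at $\delta=0$, where they equal $1/4b$, $b$ and $b^3/12$.

As $\delta\to0$, the operator $K$ converges strongly, because $C_c^\infty$ is a core for $h_0$. Moreover $0\le\Pi K\Pi\le e\,\Pi\mathcal L\Pi$, and the right side converges in trace norm because its kernel and trace converge. Hence $\Pi K\Pi$ converges in trace norm.

For $\delta>0$ the eigenvalues and eigenfunctions of $h_\delta$ are

$$E_n=(2n+1)w-\frac1{4\delta},\qquad \psi_n(y)=w^{1/4}\varphi_n\Big(\sqrt w\,\Big(y+\frac1{2\delta}\Big)\Big),$$

where $\varphi_n$ are the normalized Hermite functions.

**Lemma 1.** Let $\delta>0$ be small and $1\le L\le1/(6\delta)$.

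(i) The function $\nu(y)=\sum_ne^{-b|E_n|/2}\psi_n(y)^2$ is at most $C(1+|y|)^{-1/2}$ on $[-3L,0]$, and at most $Ce^{-cy}$ on $[0,\infty)$. In particular $D(y,y)\le C\nu(y)$ and ${\rm Tr}\,\Pi D\le C\sqrt L$.

(ii) The function $\Omega(y)=\int(y-y')^2K(y,y')^2dy'$ satisfies

$$\int_{-2L}^\infty(1+y^2/L^2)\,\Omega(y)\,dy\le CL^{3/2}.$$

(iii) For $\chi\in C_c^\infty(-1,0)$, as $L\to\infty$ and $\delta L\to0$, uniformly in $z$,

$$\int\chi(y/L)D(y,y)\,dy=\frac{\sqrt L}{2\pi b}\Big(\int\chi(u)|u|^{-1/2}du+o(1)\Big).$$

*Proof.* We use two classical estimates [11], with $m=2n+1$. For all $x$,

$$|\varphi_n(x)|\le C(m^{1/3}+|m-x^2|)^{-1/4}.$$

For $0\le x\le\sqrt m-m^{-1/6}$,

$$\varphi_n(x)=\frac{\sqrt{2/\pi}}{(m-x^2)^{1/4}}\Big[\cos\Big(\int_x^{\sqrt m}\sqrt{m-u^2}\,du-\frac\pi4\Big)+O\Big(\frac{\sqrt m}{(m-x^2)^{3/2}}\Big)\Big].$$

In our variables $m-x^2=(E_n-V)/w$.

(i) For $E_n\ge-1/(8\delta)$, the first estimate gives $\psi_n^2\le Cw(1+|E_n-V|)^{-1/2}$. The level spacing is $2w$, so these levels contribute at most $C(1+|V|)^{-1/2}$ to $\nu$. On $[-3L,0]$ we have $|V|\ge|y|/2$. The lower levels contribute $O(e^{-c/\delta})$. For $y\ge0$, use $\nu(y)\le e^{-bh_\delta/2}(y,y)$ and (S1).

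(ii) Write $f_n=f_z(E_n)$. The ladder relations give

$$[y,K]\psi_n=\tfrac12(2f_n-f_{n+1}-f_{n-1})\Big(y+\frac1{2\delta}\Big)\psi_n+\frac{f_{n+1}-f_{n-1}}{2w}\,\psi_n'.$$

Hence $\Omega\le C\sum_ne^{-2b|E_n|}\big((1+\delta|y|)^2\psi_n^2+\psi_n'^2\big)$.

Take a weight $u(y)=u_0(y/L)\ge0$, where $u_0$ is smooth, vanishes for $t\le-3$, and equals $1+t^2$ for $t\ge-2$. The eigenvalue equation gives

$$\int u\,\psi_n'^2=\int\big(\tfrac12u''+(E_n-V)u\big)\psi_n^2.$$

Since $-V\le3L$ on the support of $u$, the claim follows from (i).

(iii) Levels with $|E_n|>\sqrt L$ are negligible by (i). For the others, the second estimate gives $\psi_n^2=\frac{2w}{\pi\sqrt{|y|}}(\cos^2(\cdot)+o(1))$ on the support of $\chi(y/L)$. The phase has a monotone derivative of size $\sqrt L$, so $\cos^2$ averages to $1/2$. Finally, $\sum_n2wf_n(1-f_n)\to1/b$. ∎

For a linear statistic one has

$${\rm Var}\sum_ig(y_i)=\int g(y)^2D(y,y)\,dy+\frac12\iint(g(y)-g(y'))^2K(y,y')^2\,dy\,dy'. \tag{S2}$$

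If $g$ vanishes on $(-\infty,-2L]$ and $|g'(y)|\le C(L+|y|)$, the second term is $O(L^{7/2})$ by (ii).

We will use the statistic

$$S=\sum_iy_i^2\,\chi(y_i/L),\qquad \chi\in C_c^\infty(-1,0),\quad0\le\chi\le1,\quad\chi\not\equiv0.$$

As $L\to\infty$ and $\delta L\to0$, (iii) and (S2) give

$${\rm Var}\,S=(v_\chi+o(1))L^{9/2},\qquad v_\chi=\frac1{2\pi b}\int\chi^2|u|^{7/2}du. \tag{S3}$$

Note that $v_\chi\to1/(9\pi b)$ as $\chi\uparrow1$.

Soshnikov's theorem [12] concerns Hermitian kernels and uniformly bounded test functions $g$ of compact support. It states that $\sum g(y_i)$ is asymptotically normal if its variance diverges and $\mathbb E\sum|g(y_i)|$ is bounded by a power of that variance. It applies to $S/L^2$, because $f_z(E)\le Ce^{-bE/L}$ and (S1) give $K(y,y)\le C\sqrt L$ on $[-L,0]$. Thus $S$ is asymptotically normal along every sequence with $L\to\infty$, $0<\delta L\to0$ and $|z|\le1$.

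## II. Complex kernels

A trace-class operator $K$ on $L^2(A)$ defines a complex measure $\mu_K$ on finite configurations, with density

$$j_K(Y)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{A^n}\det K_{Y\cup X}\,dX.$$

This measure is an entire function of $K$. It is the law of the determinantal process with kernel $K$ whenever that process exists. If $j_K(\emptyset)=\det(1-K)\neq0$, Fredholm's formula gives

$$j_K(Y)=\det(1-K)\,\det\big[K(1-K)^{-1}\big]_Y. \tag{S4}$$

**Lemma 2.** Let $0\le K\le1$ be trace class.

(a) For a unit vector $u$, let $\partial_u$ be the derivative in the direction $uu^*$. Then $\|\partial_{u_1}\cdots\partial_{u_r}\mu_K\|\le2^r$. In particular, the derivative of $\mu_K$ in a Hermitian direction $M$ has norm at most $2\|M\|_1$.

(b) If $B\ge0$, $0\le K\pm B\le1$ and $\tau\in\mathbb R$, then $\|\mu_{K+i\tau B}\|\le e^{\tau^2{\rm Tr}B}$.

The last statement of (a) is a form of a known bound for fermionic Gaussian states [13].

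*Proof.* (a) The function $t\mapsto\det(K+tuu^*)_Y$ is affine. Its slope is a determinant bordered by $u$ and $u^*$, so it is unchanged when $uv^*+v'u^*$ is added to $K$. With $\Pi_u=1-uu^*$, this gives

$$\partial_u\mu_K=\mu_{\Pi_uK\Pi_u+uu^*}-\mu_{\Pi_uK\Pi_u},$$

a difference of two determinantal probability measures. A further derivative along $u'$ acts on each term along $\Pi_uu'$, which has norm at most one. Induction proves (a).

(b) By continuity we may assume that $K$ and $B$ act on a finite-dimensional subspace. Let $e_j$ be an orthonormal eigenbasis of $B$, with eigenvalues $s_j\le1/2$.

For any matrix $K'$, let $\rho_{K'}$ be the number-conserving operator on Fock space whose normally ordered moments are the minors of $K'$. It is polynomial in $K'$, and it is a density matrix when $0\le K'\le1$. Its diagonal in position space is $\mu_{K'}$, so $\|\mu_{K'}\|\le\|\rho_{K'}\|_1$.

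Fix $j$, and put $s=s_j$ and $r=\sqrt{1-2s}$. Place $e_j$ first in the Jordan-Wigner order, and write operators in blocks according to its occupation. Consider the amplitude damping map continued to a complex bath occupation,

$$\Gamma_j\rho=\begin{pmatrix}(1-s-i\tau s)\rho_{00}&r\rho_{01}\\ r\rho_{10}&(1-s+i\tau s)\rho_{11}\end{pmatrix}+s\begin{pmatrix}(1-i\tau)\rho_{11}&0\\0&(1+i\tau)\rho_{00}\end{pmatrix}.$$

In a moment, it multiplies an unpaired $c_j$ or $c_j^\dagger$ by $r$, and it replaces $c_j^\dagger c_j$ by $r^2c_j^\dagger c_j+s(1+i\tau)$. Hence $\prod_j\Gamma_j$ sends $\rho_{K'}$ to $\rho_{TK'T+(1+i\tau)B}$, where $T=(1-2B)^{1/2}$. Since $0\le K-B\le T^2$, we can choose $0\le K'\le1$ with $TK'T=K-B$. The image is then $\rho_{K+i\tau B}$.

It remains to bound $\Gamma_j$ in trace norm. Put $R=|1-s+i\tau s|\ge r$ and $Z={\rm diag}(1,-1)$. Up to diagonal unitaries on both sides, the first term of $\Gamma_j\rho$ equals $\frac{R+r}2\rho+\frac{R-r}2Z\rho Z$. Therefore

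$$\|\Gamma_j\|\le R+s\sqrt{1+\tau^2}\le1+s\tau^2.$$

Taking the product over $j$ proves (b). ∎

## III. Canonical and grand canonical ensembles

Let $\delta=\delta_N$ and $1\le L\le c_0N^{2/3}$, with $c_0$ small. Put $m(z)=\mathbb E_{\delta,z}\Phi$, continued analytically to complex $|z|\le1$. We show that

$$\mathbb E_N\Phi=m(0)-\varepsilon\,m''(0)+O(LN^{-2/3}),\qquad\varepsilon=\frac b{2N^{1/3}}. \tag{S5}$$

Write $z=x+i\lambda$ and $f=f_x$. Then

$$f_z=\frac{f^2+e^{i\lambda}f(1-f)}{f^2+(1-f)^2+2f(1-f)\cos\lambda}.$$

So Lemma 2(b) applies to $\Pi f_z(h_\delta)\Pi$, with $\tau=\tan\lambda$ and $B=\cot\lambda\;\Pi\,({\rm Im}f_z)(h_\delta)\Pi$. Lemma 1(i) gives ${\rm Tr}B\le C\sqrt L$, and hence

$$|m(z)|\le e^{C\sqrt L\,({\rm Im}\,z)^2},\qquad|z|\le1. \tag{S6}$$

Cauchy's estimates give $|m^{(r)}(x)|\le C_rL^{r/4}$ for real $|x|\le1/2$. For $|\lambda|\le1/2$, apply them on the circle of radius $\max(2|\lambda|,L^{-1/4})$. This shows that $m(i\lambda)$ differs from its cubic Taylor polynomial by at most $CL\lambda^4e^{C\sqrt L\lambda^2}$.

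Now let $f_n=f_0(E_n)$, $d_n=f_n(1-f_n)$, and $\sigma^2=\sum_nd_n=N^{1/3}/b+O(1)$. Fourier inversion gives

$$\mathbb E_N\Phi=\frac{\int_{-\pi}^\pi\mathbb E_{\delta,0}[\Phi\, e^{i\lambda(\mathcal N-N)}]\,d\lambda}{\int_{-\pi}^\pi\Psi(\lambda)\,d\lambda},\qquad\Psi(\lambda)=\mathbb E_{\delta,0}\,e^{i\lambda(\mathcal N-N)}. \tag{S7}$$

Since $E_{2N-1-n}=-E_n$, pairing these levels gives

$$\Psi(\lambda)=\big(1+O(e^{-\sqrt N})\big)\prod_{n<N}\big(1-4d_n\sin^2\tfrac\lambda2\big).$$

The product is even in $\lambda$ and bounded by $e^{-c\sigma^2\lambda^2}$. Near zero it equals $\exp(-\sigma^2\lambda^2/2+O(\sigma^2\lambda^4))$, up to an exponentially small error. Thus $\int\Psi\asymp1/\sigma$. The normalized weight $\Psi$ has second moment $\sigma^{-2}+O(\sigma^{-4})$, and its odd moments are exponentially small.

To treat $|\lambda|>1/2$, view $\mathbb P_{\delta,0}$ as a mixture of Slater determinants with independent occupations $m_n\in\{0,1\}$ of mean $f_n$. Let $p_n=\|\Pi\psi_n\|^2$, and let $\partial_n$ be the derivative along $\Pi\psi_n/\sqrt{p_n}$. Since $\mu$ is affine in rank-one directions, the law on $A$ given the occupations is $\prod_n(1+(m_n-f_n)p_n\partial_n)\,\mu_{\Pi K\Pi}$. Averaging gives

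$$\mathbb E_{\delta,0}[\Phi\, e^{i\lambda\mathcal N}]=\prod_n\big(1-f_n+f_ne^{i\lambda}+(e^{i\lambda}-1)d_np_n\partial_n\big)\,\mu_{\Pi K\Pi}(\Phi).$$

By Lemma 2(a), the modulus is at most $\exp(-2\sigma^2\sin^2\frac\lambda2+4\,{\rm Tr}\,\Pi D)$. For $1/2<|\lambda|\le\pi$ and small $c_0$, this is at most $e^{-c\sigma^2}$.

For $|\lambda|\le1/2$, the upper integrand in (S7) is $\Psi(\lambda)m(i\lambda)$. Inserting the Taylor expansion gives $m(0)-m''(0)/2\sigma^2+O(L/\sigma^4)$, which is (S5). In particular,

$$\Delta_N(A)\le d_A(\mathbb P_N,\mathbb P_{\delta_N,0})\le C\sqrt L\,N^{-1/3}. \tag{S8}$$

## IV. Curvature of the trap

**Lemma 3.** Under the assumptions of Lemma 1,

$$|\partial_\delta\mathbb E_{\delta,z}\Phi|\le CL^{9/4}. \tag{S9}$$

For each $\eta>0$ there is also a cutoff $\chi$ with $v_\chi\ge1/(9\pi b)-\eta$ such that, for $L$ large, $\delta L$ small and all $\Phi$,

$$|\partial_\delta\mathbb E_{\delta,z}\Phi+b\,{\rm Cov}(\Phi,S)|\le\eta L^{9/4}. \tag{S10}$$

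*Proof.* Put $\gamma=\partial_\delta a/\partial_ba=O(1)$. The operator $\partial_\delta-\gamma\partial_b$ annihilates $a$. So (S1) gives

$$(\partial_\delta-\gamma\partial_b)\log\mathcal L(y,y')=-\tfrac12\big(g(y)+g(y')\big),$$

where $g(y)=(b+O(\delta))y^2+O(1)y+O(1)$ is a quadratic polynomial. Consequently

$$\partial_\delta\mathbb E\Phi=\gamma\,\partial_b\mathbb E\Phi-{\rm Cov}\Big(\Phi,\sum_ig(y_i)\Big).$$

Since $\partial_bK=-h_\delta D$, Lemmas 1(i) and 2(a) give $|\partial_b\mathbb E\Phi|\le C\sqrt L$.

Fix $0<r\le1/2$. Take a smooth $0\le\zeta\le1$ equal to $1$ on $[-1-r,\infty)$ and to $0$ on $(-\infty,-1-2r]$. Split $g=g_1+g_2$, with $g_1(y)=g(y)\zeta(y/L)$.

The covariance with $\sum g_2$ is the response to the weight $e^{t\sum g_2}$. The corresponding derivative of the kernel is $\frac12[Kg_2(1-K)+(1-K)g_2K]$. Since $g_2$ vanishes on $A$, its compression to $A$ is $-\Pi Kg_2K\Pi$. For $y\in A$ we have $|g_2(y')|\le Cr^{-2}(y-y')^2$. Lemmas 2(a) and 1(ii) therefore give

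$$\Big|{\rm Cov}\Big(\Phi,\sum g_2\Big)\Big|\le2\int_Ady\int|g_2(y')|\,K(y,y')^2dy'\le Cr^{-2}L^{3/2}.$$

By (S2) and Lemma 1, ${\rm Var}\sum g_1\le CL^{9/2}$. Taking $r=1/2$ and using Cauchy-Schwarz proves (S9). The same estimates give

$${\rm Var}\Big(\sum g_1-bS\Big)\le\Big(C\int_{-2}^0(\zeta-\chi)^2|u|^{7/2}du+o(1)\Big)L^{9/2}.$$

Taking $r$ small and $\chi$ close to $1$ on $(-1,0)$ proves (S10). ∎

Integrating (S9) down to $\delta=0$ gives

$$d_A(\mathbb P_{\delta,z},\mathbb P_{0,z})\le C\delta L^{9/4}. \tag{S11}$$

Together with (S8), this proves the upper bound in (4) when $L\le N^{8/27}$. For larger $L$ that bound is trivial.

Now fix $L$. Approximate $m''(0)$ by a central second difference with step $t=N^{-1/6}$. By (S6) and (S11), replacing $\delta_N$ by $0$ changes $m''(0)$ by $O(\delta_N/t^2+t^2)=O(N^{-1/3})$. So (S5) becomes, in total variation on $A$,

$$\mathbb P_N=\mathbb P_\infty-\varepsilon\,\partial_z^2\mathbb P_{0,z}\big|_{z=0}+O(N^{-2/3}). \tag{S12}$$

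This correction has the Lebowitz-Percus-Verlet form [7]. Since $\mathbb P_{0,z}(y_{\max}\le s)=F(s-z/b)$, Eq. (6) follows. So does the upper bound on $\Delta_N(J)$.

## V. Distance to all determinantal processes

### Fixed interval

We first record an identity for a $4\times4$ matrix $M$ with nonzero off-diagonal entries and principal minors $p_Y$. It belongs to the classical study of relations among principal minors through cycle sums [14]. Define

$$C_{ij}=p_ip_j-p_{ij},\qquad C_{ijk}=p_{ijk}-p_ip_jp_k+p_iC_{jk}+p_jC_{ik}+p_kC_{ij}.$$

Then $C_{ij}=M_{ij}M_{ji}$, and $C_{ijk}$ is the sum of the two oriented products around the triangle. If $W_{ijk}=M_{ij}M_{jk}M_{ki}/(M_{ji}M_{kj}M_{ik})$, then

$$H_{ijk}:=\frac{C_{ijk}^2}{C_{ij}C_{jk}C_{ik}}-4=W_{ijk}+W_{ijk}^{-1}-2,\qquad W_{123}W_{134}=W_{124}W_{234}. \tag{S13}$$

As a function of the $p_Y$, the quantity $H_{ijk}$ is unchanged under $p_Y\mapsto p_Y\prod_{i\in Y}\lambda_i$.

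Let $K_z=f_z(h_0)$, and let $\Pi_J$ be multiplication by $1_J$. Since $\|\Pi_JK_0\Pi_J\|<1$, we may define, for small complex $z$ and any finite $Y\subset\mathbb R$,

$$\ell_z=K_z+K_z\Pi_J(1-\Pi_JK_z\Pi_J)^{-1}\Pi_JK_z,\qquad j_z(Y)=\det(1-\Pi_JK_z\Pi_J)\det(\ell_z)_Y.$$

For $Y\subset J$ this is the density of $\mathbb P_{0,z}$ on $J$, by (S4). The Airy integral for $K_z(y,y')$ converges locally uniformly for complex $y,y'$, so $\ell_z(y,y')$ is entire in both variables. With primes denoting $z$-derivatives at $z=0$, put

$$p^\varepsilon_Y=\frac{j_0(Y)-\varepsilon j_0''(Y)}{j_0(\emptyset)-\varepsilon j_0''(\emptyset)}.$$

Because $\ell_0$ is symmetric, $H_{ijk}(p^\varepsilon)=\varepsilon h_{ijk}+O(\varepsilon^2)$ wherever the off-diagonal entries of $\ell_0$ are nonzero. The coefficient $h_{ijk}$ is a ratio of real-analytic functions of the three points.

We can evaluate $h_{ijk}$ far to the right. At $\delta=0$ we have $\mathcal L(y,y)=Ce^{-by}$ and $\mathcal L^2(y,y)=C'e^{-2by}$. Also $K_z=e^z\mathcal L-e^{2z}\mathcal L^2(1+e^z\mathcal L)^{-1}$. Cauchy-Schwarz then gives

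$$\ell_z(y,y')=e^z\mathcal L(y,y')+O(e^{-b(y+y')}).$$

In particular $\ell_0$ is nonzero almost everywhere. Translate $Y$ to $+\infty$ and let $G(y,y')=e^{-(y-y')^2/4b}$. Uniformly near $z=0$,

$$\frac{j_z(Y)}{\prod_{y\in Y}\mathcal L(y,y)}\to j_z(\emptyset)\,e^{|Y|z}\det G_Y.$$

Up to factors that do not affect $H$, the limit of $p^\varepsilon_Y$ is thus $(1-\varepsilon|Y|(|Y|-1))\det G_Y+O(\varepsilon^2)$.

For a triangle whose off-diagonal entries of $G$ are $g_1,g_2,g_3$, the edge sums become $g_i^2+2\varepsilon(1-g_i^2)$. The triangle sum becomes $2g_1g_2g_3+4\varepsilon(\sum g_i^2-3g_1g_2g_3)$. Hence

$$h\to-8R^2,\qquad R^2=3+\sum_ig_i^{-2}-\frac{2\sum_ig_i^2}{g_1g_2g_3}. \tag{S14}$$

Take four points at relative positions $0,\rho,2\rho,4\rho$, and put $t=e^{-\rho^2/4b}$. The faces $124$, $134$, $234$ and $123$ have entries $(t,t^9,t^{16})$, $(t^4,t^4,t^{16})$, $(t,t^4,t^9)$ and $(t,t,t^4)$. As $t\to0$, (S14) gives

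$$(R_{124},R_{134},R_{234},R_{123})=(t^{-16},t^{-16},t^{-9},0)+O(t^{-8}).$$

For small $t$, no signed sum of these four numbers vanishes. Consider the product over the eight sign choices,

$$\mathcal B=\prod_\pm\Big(\sqrt{h_{123}}\pm\sqrt{h_{124}}\pm\sqrt{h_{134}}\pm\sqrt{h_{234}}\Big).$$

It is a polynomial in the $h_{ijk}$, and we have shown that it is not identically zero on $\mathbb R^4$. By analyticity, $\mathcal B\neq0$ almost everywhere, in particular almost everywhere on $J^4$.

Suppose now that $d_J(\mathbb P_N,\mathbb Q_N)=o(\varepsilon)$ along a subsequence, with $\mathbb Q_N$ determinantal. Then $\mathbb Q_N$ leaves $J$ empty with positive probability. By (S4), its densities divided by that probability are the principal minors of a kernel $M_N$.

Use (S12), and pass from $L^1$ convergence to almost everywhere convergence along a further subsequence. For almost every quadruple in $J^4$ and all its subsets $Y$,

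$$\det(M_N)_Y=p_Y^\varepsilon+o(\varepsilon).$$

The first identity in (S13) gives $W_{ijk}\to1$ and $(\log W_{ijk})^2=\varepsilon h_{ijk}+o(\varepsilon)$. Take logarithms in the second identity and divide by $\sqrt\varepsilon$. In the limit we obtain $\mathcal B=0$, a contradiction. Hence $\Delta_N(J)\ge cN^{-1/3}$.

### Whole line

**Lemma 4.** Let $p_T$, for $T\subset\{1,\dots,5\}$, be positive when $|T|=2$ and zero otherwise. Suppose that a sequence of $5\times5$ complex matrices $M$ satisfies $\det M_T\to p_{T\triangle\{1,2\}}/p_{12}$ for all $T$. Then the matrix $(p_{ij})$ with zero diagonal is singular.

*Proof.* Divide the indices into the groups $\{1,2\}$ and $\{3,4,5\}$. The diagonal entries tend to zero, and so does $M_{ij}M_{ji}$ within a group. For $i\ge3$,

$$M_{1i}M_{i1}\to-p_{2i}/p_{12},\qquad M_{2i}M_{i2}\to-p_{1i}/p_{12}.$$

Every triangle has two vertices in one group. Both the sum and the product of its two oriented cycle products therefore tend to zero, so each of them does.

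A 4-cycle on $\{1,2,i,j\}$ that does not alternate between the groups has a chord joining them. Its product equals that of two oriented triangles, divided by the product of the 2-cycle along the chord. So it also tends to zero. Only permutations exchanging the two pairs survive in the determinant, and

$$\det M_{\{1,2,i,j\}}=(M_{1i}M_{2j}-M_{1j}M_{2i})(M_{i1}M_{j2}-M_{i2}M_{j1})+o(1).$$

Define vectors in $\mathbb C^2$ by $U_1=V_1=(1,0)$ and $U_2=V_2=(0,1)$, and for $i\ge3$ by $U_i=(M_{1i},M_{2i})$ and $V_i=-(M_{i1},M_{i2})$. We have shown that $\det(U_i,U_j)\det(V_i,V_j)\to p_{ij}/p_{12}$ for all $i,j$. The matrix on the left has rank at most four, so its limit is singular. ∎

Let $\delta=\delta_N$ and $\lambda_l=e^{-bE_l}$. Let $Z_n$ be the $n$-th elementary symmetric function of the $\lambda_l$. With $q=e^{-\beta}$, one has $Z_n/Z_{n-1}=q^{n-1/2-N}/(1-q^n)$, which tends to $1$ when $N-n$ is bounded.

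Sample $X$ from the canonical density $\pi(X)=\det\mathcal L_X/Z_n$ with $n=N-2$. Let $\mathcal L^X$ be the Schur complement, so that $0\le\mathcal L^X\le\mathcal L$ and $\det\mathcal L_{X\cup Y}=\det\mathcal L_X\det\mathcal L_Y^X$. In this ensemble, level $l$ is occupied with probability $o_l\le\lambda_lZ_{n-1}/Z_n\le2\lambda_l$. Integrating $\det\mathcal L_{X\cup\{y\}}$ over $X$ gives

$$\mathbb E\,\mathcal L^X(y,y)=\sum_l\lambda_l(1-o_l)\psi_l(y)^2.$$

Therefore $\mathbb E(\mathcal L-\mathcal L^X)(y,y)\le2\mathcal L^2(y,y)$, and the one-point density of $X$ is at most $2\mathcal L(y,y)$. As $N\to\infty$, these two bounds converge locally uniformly to multiples of $e^{-2by}$ and $e^{-by}$.

Choose independent uniform points $y_i\in I_i=[s+i\rho,s+i\rho+1]$, for $i=1,\dots,5$. Fix $\rho$ large and then $s$ large. By Markov's inequality and (S1), for all large $N$ the following event has probability at least $1/2$: the set $X$ avoids all the $I_i$, and

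$$\frac9{10}\le\frac{\det\mathcal L^X_{\{y_i,y_j\}}}{\mathcal L(y_i,y_i)\,\mathcal L(y_j,y_j)}\le1\qquad(i\neq j). \tag{S15}$$

The $5\times5$ matrix with zero diagonal and all other entries $1$ has eigenvalues $4$ and $-1$. The matrix in (S15), completed by a zero diagonal, is within $0.4$ of it in norm. It is therefore invertible, and so is any limit of such matrices.

Suppose that $d_{\mathbb R}(\mathbb P_N,\mathbb Q_N)\to0$ along a subsequence, with $\mathbb Q_N$ determinantal. Delete each point of $\mathbb Q_N$ independently, with a sufficiently small probability. This preserves both the determinantal form and the convergence, and it gives the empty configuration positive probability. So we may assume that (S4) holds for $\mathbb Q_N$.

Let $j^{\mathbb Q}$ and $j^{\mathbb P}$ be the two densities, and put $y_T=\{y_i:i\in T\}$. When $X$ avoids the intervals, the configuration $X\cup y_T$ determines $X$ and $T$. Hence

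$$\mathbb E\Big[1_{\{X\cap\bigcup_iI_i=\emptyset\}}\sum_T\frac{|j^{\mathbb Q}-j^{\mathbb P}|(X\cup y_T)}{\pi(X)}\Big]\le2\,d_{\mathbb R}(\mathbb P_N,\mathbb Q_N)\to0.$$

The ratio $j^{\mathbb P}(X\cup y_T)/\pi(X)$ equals $(Z_{N-2}/Z_N)\det\mathcal L^X_{y_T}$ when $|T|=2$, and vanishes otherwise. We can thus choose $X$ and $y_1,\dots,y_5$ satisfying (S15) so that, along a subsequence, $j^{\mathbb Q}(X\cup y_T)/\pi(X)\to p_T$. These limits are positive when $|T|=2$ and zero otherwise, and $(p_{ij})$ is invertible.

Finally we use the principal pivot transform [15]: if $\det M_\alpha\ne0$, the ratios $\det M_{\alpha\triangle T}/\det M_\alpha$ are the principal minors of another matrix. Apply it to the matrix in (S4) on $X\cup\{y_1,\dots,y_5\}$, with $\alpha=X\cup\{y_1,y_2\}$, and restrict the result to the five points. This gives a sequence as in Lemma 4, so $(p_{ij})$ is singular. The contradiction completes the proof of Theorem 1.

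## VI. Growing windows

Put $\varepsilon_1=\sqrt L\,N^{-1/3}$, $\varepsilon_2=\delta_NL^{9/4}$ and $d=d_A(\mathbb P_N,\mathbb P_\infty)$.

### Lower bound

First suppose that $L\to\infty$ and $\varepsilon_1+\varepsilon_2\to0$. Choose $\chi$ as in Lemma 3, with $\eta$ small. We use the test function

$$\Phi=e^{i\xi},\qquad\xi=\frac{S-\mathbb E_{\delta_N,0}S}{\sqrt{v_\chi}\,L^{9/4}}.$$

By Section I and (S11), $\xi$ is asymptotically standard normal under $\mathbb P_{\delta,0}$, uniformly in $0<\delta\le\delta_N$. Its variance tends to $1$, so ${\rm Cov}(\Phi,\xi)\to ie^{-1/2}$. Integrating (S10) gives

$$\big|\mathbb E_{\delta_N,0}\Phi-\mathbb E_\infty\Phi+ib\sqrt{v_\chi}\,e^{-1/2}\varepsilon_2\big|\le(\eta+o(1))\,\varepsilon_2. \tag{S16}$$

Next, $\partial_z\mathbb E_{\delta_N,z}S=\int y^2\chi(y/L)D(y,y)\,dy$. By Lemma 1(iii), taking $z=tL^{-1/4}$ shifts the mean of $\xi$ by $\alpha t+o(1)$, where $\alpha>0$ depends only on $\chi$ and $b$. Thus $m(tL^{-1/4})\to e^{i\alpha t-1/2}$ for real $t$. By (S6) and Vitali's theorem, the derivatives converge too. So (S5) gives

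$$\mathbb E_N\Phi-\mathbb E_{\delta_N,0}\Phi=\big(\tfrac12b\alpha^2e^{-1/2}+o(1)\big)\,\varepsilon_1. \tag{S17}$$

The leading term of (S16) is imaginary and that of (S17) is real, so they cannot cancel. For small $\eta$ we obtain $d\ge c(\varepsilon_1+\varepsilon_2)$.

If the lower bound in (4) failed, there would be a sequence with $N\to\infty$ and $d/\min(1,\varepsilon_1+\varepsilon_2)\to0$. We may assume that $\varepsilon_1+\varepsilon_2\to0$. Otherwise, pass to a subsequence and reduce $L$ until $\varepsilon_1+\varepsilon_2=\sqrt d+N^{-1/6}$, which can only reduce the distance.

A subsequence with $L\to\infty$ now contradicts the previous estimate. A subsequence with bounded $L$ contradicts Theorem 1 for $J=(0,1)$. This proves (4).

### Crossover

Let $k/N^{4/9}\to\kappa$. Then $\varepsilon_1\to0$, so by (S8) we may replace $\mathbb P_N$ by $\mathbb P_{\delta_N,0}$. Also

$$\sqrt{\frac b{9\pi}}\;\varepsilon_2\to\Lambda:=\frac14\sqrt{\frac b{9\pi}}\Big(\frac{3\pi\kappa}2\Big)^{3/2}.$$

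Let $\mathcal G$ be the standard normal distribution function, and put $I=\mathcal G'\circ\mathcal G^{-1}$. For an event $\mathcal E$ in the window, set $q(t)=\mathbb P_{t\delta_N,0}(\mathcal E)$ for $0\le t\le1$.

Among events of given probability, the covariance with $S$ is extremal for a tail of $S$. Asymptotic normality and (S3) therefore give, uniformly in $\mathcal E$ and $t>0$,

$$|{\rm Cov}(1_{\mathcal E},S)|\le\sqrt{v_\chi}\,L^{9/4}\big(I(q)+o(1)\big),$$

with asymptotic equality for the events $\{S\le r\}$. By (S10),

$$|q'|\le\Lambda I(q)+O(\eta)+o(1).$$

The functions $q$ are uniformly Lipschitz by (S9). Since $\eta$ is arbitrary, each of their limits satisfies $|q'|\le\Lambda I(q)$. Such a limit is either identically $0$ or $1$, or else $\mathcal G^{-1}(q)$ is $\Lambda$-Lipschitz. In all cases $|q(1)-q(0)|\le2\mathcal G(\Lambda/2)-1$.

For the reverse inequality, take $\mathcal E=\{S\le\mathbb E_{\delta_N/2,0}S\}$. Every limit of $q$ then satisfies $q(1/2)=1/2$ and $q'=\Lambda I(q)+O(\eta)$. As $\eta\to0$, these limits converge to $\mathcal G(\Lambda(t-\frac12))$. Hence

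$$d\to2\mathcal G(\Lambda/2)-1={\rm erf}\Big(\frac{\pi\sqrt{3b}}{32}\,\kappa^{3/2}\Big),$$

which is (5) and completes the proof of Theorem 2.

## References

[1] I. M. Johnstone, Z. Ma, Ann. Appl. Probab. **22**, 1962 (2012). For full expansions see also J. Liu, Q. Mao, L. Zhang, arXiv:2609.39169.

[2] M. Moshe, H. Neuberger, B. Shapiro, Phys. Rev. Lett. **73**, 1497 (1994).

[3] D. S. Dean, P. Le Doussal, S. N. Majumdar, G. Schehr, Phys. Rev. Lett. **114**, 110402 (2015), arXiv:1412.1590.

[4] T. Sasamoto, H. Spohn, Phys. Rev. Lett. **104**, 230602 (2010); P. Calabrese, P. Le Doussal, A. Rosso, Europhys. Lett. **90**, 20002 (2010); V. Dotsenko, Europhys. Lett. **90**, 20003 (2010); G. Amir, I. Corwin, J. Quastel, Comm. Pure Appl. Math. **64**, 466 (2011).

[5] K. Johansson, Probab. Theory Relat. Fields **138**, 75 (2007), Theorems 1.5 and 1.11.

[6] K. Liechty, D. Wang, Ann. Inst. H. Poincaré Probab. Statist. **56**, 1072 (2020), arXiv:1706.06653.

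[7] J. L. Lebowitz, J. K. Percus, L. Verlet, Phys. Rev. **153**, 250 (1967).

[8] A. Grabsch, S. N. Majumdar, G. Schehr, C. Texier, SciPost Phys. **4**, 014 (2018).

[9] S. Barthelmé, P.-O. Amblard, N. Tremblay, Bernoulli **25**, 3555 (2019), arXiv:1803.01576.

[10] S. Anzai, H. Hino, arXiv:2607.18849; K. Gatmiry, M. Aliakbarpour, S. Jegelka, arXiv:2008.03650.

[11] R. Askey, S. Wainger, Amer. J. Math. **87**, 695 (1965); B. Muckenhoupt, Trans. Amer. Math. Soc. **147**, 433 (1970).

[12] A. Soshnikov, Ann. Probab. **30**, 171 (2002), Theorem 1.

[13] L. Bittel, A. A. Mele, J. Eisert, L. Leone, arXiv:2409.17953.

[14] O. Holtz, B. Sturmfels, J. Algebra **316**, 634 (2007); S. Lin, B. Sturmfels, J. Algebra **322**, 4121 (2009).

[15] M. J. Tsatsomeros, Linear Algebra Appl. **307**, 151 (2000).
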